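# BANG-BANG PRINCIPLE FOR TYPICAL NONLINEAR CONTROL SYSTEMS OF LOW SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*We multiply the right-hand side of a nonlinear control system with compact velocity sets by a matrix function of time. For a typical matrix, every sliding mode can then be replaced by an ordinary trajectory with exactly the same end points. For Lipschitz systems with regular phase and mixed constraints, this holds for almost every Hölder matrix. For $C^1$ systems with a fixed compact control set and no phase constraints, it holds for a generic $C^1$ matrix. A free-time version is proved for generic autonomous control-affine systems of smoothness below $C^2$ with a polyhedral control set. The first statement fails in the Lipschitz class, and the other two fail in $C^2$.*

## INTRODUCTION

If a control system is linear in the phase variable, convexification of its velocity sets does not enlarge its attainable set. This is the bang-bang principle, which LaSalle [3] and Neustadt [4] derived from Lyapunov's convexity theorem. It yields optimal controls without any convexity assumption. The principle is false for nonlinear systems, and even for linear systems with a phase constraint. Since Filippov [5], the general existence theory has therefore either assumed convex velocity sets or admitted sliding modes [7, 8]. The second course has a price: an optimal sliding mode need not even be a limit of admissible ordinary trajectories.

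This difficulty is central to Dmitruk's proof of the maximum principle for the problem with phase and regular mixed constraints [1]. It is overcome there by an approximation theorem (see also [2]). A sliding mode can be approximated with all the equality constraints preserved, provided that its weights are bounded away from zero and the Lyusternik condition holds. Inequality constraints are preserved when they are strict. Other criteria for the absence of a gap between a problem and its relaxation rest on similar normality assumptions [8-10]. Such assumptions fail on the boundary of the attainable set, which is where existence is decided. Augier, Korda, and Rios-Zertuche [11, Sec. 6] ask whether relaxation gaps have any genericity or structural stability properties.

Two kinds of existence results without convexity are close to ours. First, the bang-bang principle has been extended to nonlinear systems of special structure, by Krener [12] and Sussmann [13] under conditions on Lie brackets, and by Bressan and Piccoli [14] for concave multifunctions. Second, there are generic existence theorems [15-17]. These treat one problem at a time: either the exceptional set of perturbations depends on the constraints, or the constraints are perturbed as well.

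We show that the bang-bang principle itself is typical, as long as the smoothness is not too high. One arbitrarily small perturbation of the dynamics makes sliding modes unnecessary for *all* endpoint constraints and *all* endpoint functionals simultaneously. No normality, controllability, or algebraic structure is assumed. The results are the following.

1) Let the velocity sets be compact, measurable in $t$, and Lipschitz in $x$. After multiplication by almost any Hölder matrix $B(t)$, of any exponent below 1, the bang-bang principle holds under all phase constraints with positively independent gradients. A single matrix close to the identity serves all systems that are also Lipschitz in $t$ (Theorem 2).

2) Without phase and mixed constraints, no rough coefficients are needed. The principle holds for a generic system of class $C^1$ in $(x,t)$ with an arbitrary compact control set. Any given system of this class acquires it after multiplication by a generic $C^1$ matrix (Theorem 3).

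3) For a generic autonomous control-affine system with a polyhedral control set, every time-optimal control is bang-bang. Genericity is understood in $C^1$, or in the closure of the smooth systems in $C^{1,\theta}$, $\theta<1$ (Theorem 4).

4) The first statement fails on an open set in the Lipschitz norm, and the other two fail on open sets in $C^2$ (Theorem 5).

For these classes of problems, the question of [11] thus has an answer that depends on smoothness. Gaps are exceptional in the rougher classes and can be structurally stable in the smoother ones.

The argument has five parts:

a) a category lemma, which reduces the principle to the construction of one oscillating variation;

b) an approximation theorem in which rotundity of short integrals of the velocity sets replaces the Lyusternik condition (Theorem 1);

c) an estimate for second differences of a convex function, which shows that rotundity is typical;

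d) a lemma on rearranging a sliding control in time;

e) a construction that combines finitely many rearrangements so as to cover a neighborhood of the end point.

The most delicate are b) and d).

Several ideas are borrowed. The category method for differential inclusions goes back to Cellina and to De Blasi and Pianigiani [18]. It was applied with fixed end points in [14], and we use it in Kirchheim's form [19]. Random directions were used to produce extremal solutions of a Cauchy problem in [20], and the regularizing effect of rough paths is familiar from work such as [21]. Our rearrangements are variations of the kind that underlie Goh's condition [22]. The choice of scale in Lemma 6 is the usual energy increment argument, and the shifted grids of Sec. 6 are those of Kolmogorov's superposition theorem.

## 1. THE MAIN PROBLEM

Let $T=[0,1]$ and $x\in R^n$. Let $\mathbb M$ be the space of $n\times n$ matrices with the operator norm.

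Problem A:

$$\dot x=B(t)f(x,u,w,t),\tag{1}$$

$$g(x,u,w,t)=0,\qquad G(x,u,w,t)\le 0,\qquad w\in W(t),\tag{2}$$

$$\Phi_i(x,t)\le 0,\quad i=1,\dots,d(\Phi),\tag{3}$$

$$(x(0),x(1))\in K,\qquad \varphi(x(0),x(1))\to\min.\tag{4}$$

Here $K$ is closed, $\varphi$ is lower semicontinuous, and $B\colon T\to\mathbb M$ is bounded and measurable. For $B=\mathrm{Id}$ the problem has the canonical form considered in [1]. An integral functional is handled by adding a coordinate, on which $B$ then also acts.

The controls enter only through the velocity set

$$F(x,t)=\{f(x,u,w,t)\mid (u,w)\text{ satisfies (2)}\}.$$

**Assumptions**

A1) The sets $F(x,t)$ are nonempty, compact, and measurable in $t$. On every bounded set of $x$ they are bounded and Lipschitz in $x$ in the Hausdorff metric, uniformly in $t$.

A2) The functions $\Phi_i$ and $\Phi'_{ix}$ are continuous. At every point satisfying (3), no nontrivial nonnegative combination of the gradients $\Phi'_{ix}$ of the active constraints vanishes.

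Regularity of the mixed constraints is used only through A1. Suppose, for instance, that $W$ is a fixed compact set, that $f,g,G$ and their derivatives in $(x,u)$ are continuous, and that the sets of controls satisfying (2) are nonempty and locally uniformly bounded. Suppose also that the gradients $g'_{iu}$ and the active gradients $G'_{ju}$ are linearly positively independent at every point satisfying (2). By Robinson's stability theorem [24] and compactness, a small change of $x$ can be compensated by a proportional change of $u$. Hence A1 holds.

We use measurable selections, Lyapunov's theorem, and integrals of multivalued mappings as in [25]. In particular, the trajectories of (1), (2) are the solutions of $\dot x\in B(t)F(x,t)$. Put

$$C(x,t)=B(t)\,\mathrm{co}\,F(x,t).$$

**Definition 1.** An absolutely continuous arc is a *relaxed trajectory* if $\dot x\in C(x,t)$ a.e. It is *ordinary* if $\dot x\in B(t)F(x,t)$ a.e. It is *bang-bang* if $\dot x$ is a.e. an extreme point of $C(x,t)$.

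Every bang-bang trajectory is ordinary. If a relaxed trajectory $x$ is not bang-bang, then $C(x(t),t)$ has measurable selections $v_1,v_2$ with

$$\dot x=\tfrac12(v_1+v_2),\qquad \mathrm{mes}\{v_1\ne v_2\}>0.\tag{5}$$

**Definition 2.** The system has the *bang-bang property under the constraints* (3) if every relaxed trajectory satisfying (3) is a uniform limit of bang-bang trajectories that satisfy (3) and have the same two end points. When (3) is absent, we speak simply of the *bang-bang property*.

This property has the following consequences for every choice of $K$ and $\varphi$:

(i) problem A and its relaxation have the same infimum;

(ii) a strong local minimum in problem A is a strong local minimum in the relaxation;

(iii) if the admissible relaxed trajectories form a nonempty bounded set, then problem A attains its minimum on a bang-bang trajectory.

The first two are immediate. The third follows because the relaxed trajectories in a closed ball of $C(T,R^n)$ form a compact set.

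**LEMMA 1.** Assume A1, A2. Suppose that for every relaxed trajectory $x$ that satisfies (3) and is not bang-bang, there are relaxed trajectories $y_k$ that satisfy (3), have the same end points as $x$, and are such that $\|y_k-x\|_C\to0$ while $\|\dot y_k-\dot x\|_1\not\to0$. Then the system has the bang-bang property under (3).

*Proof.* Fix a relaxed trajectory $\hat x$ satisfying (3) and a number $\varepsilon>0$. Let $\mathcal S$ consist of the relaxed trajectories $x$ that satisfy (3), have the end points of $\hat x$, and obey $\|x-\hat x\|_C<\varepsilon$. This is a nonempty open subset of a compact metric space.

The mapping $x\mapsto\dot x$ from $\mathcal S$ to $L_1$ is a pointwise limit of continuous mappings, namely of the derivatives of polygonal interpolants. By Baire's theorem it has a point of continuity. By hypothesis, that point is a bang-bang trajectory. Q.E.D.

## 2. ROTUND SYSTEMS. APPROXIMATION WITHOUT THE LYUSTERNIK CONDITION

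Let $0<\gamma<1$, and let $C(t)$ be a bounded measurable mapping with nonempty convex compact values.

**Definition 3.** The mapping $C(t)$ is *$\gamma$-rotund* if for every $\kappa>0$ there exists $r_0(\kappa)>0$ with the following property. Let $I\subset T$ be an interval of length $r\le r_0(\kappa)$, and let $v_1,v_2$ be selections of $C$ with $\int_I|v_1-v_2|\,dt\ge\kappa r$. Then $\int_IC\,dt$ contains the closed ball of radius $r^{1+\gamma}$ centered at $\int_I\frac12(v_1+v_2)\,dt$.

The sets $C(t)$ themselves need not have interior points. They may be segments.

**LEMMA 2.** Let $C(t)$ be $\gamma$-rotund and bounded by $M$. Let $v_1,v_2$ be selections, and put $\bar v=\frac12(v_1+v_2)$, $p=|v_1-v_2|$. Suppose that an interval $J=[t',t'']$, a number $\rho$, and a vector $\zeta$ satisfy

$$\int_Jp\,dt\ge2\kappa|J|,\qquad 0<\rho\le\min\{r_0(\kappa),|J|\},\qquad |\zeta|\le\frac{\kappa}{8M}\rho^\gamma|J|.$$

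Then there is a selection $v$ such that, with $z(t)=\int_{t'}^t(v-\bar v)\,ds$,

$$z(t'')=\zeta,\qquad \mathrm{dist}(z(t),[0,\zeta])\le2M\rho,\qquad \int_J|v-\bar v|\,dt\ge\frac14\int_Jp\,dt .$$

*Proof.* Divide $J$ into $N$ equal cells of length $r\in[\rho/2,\rho]$. Call a cell $I$ good if $\int_Ip\,dt\ge\kappa r$. Since $p\le2M$, the number $N'$ of good cells is at least $\kappa N/(2M)$. Hence $2|\zeta|/N'\le r^{1+\gamma}$.

On each good cell, rotundity gives a selection $v'$ with $\int_I(v'-\bar v)\,dt=2\zeta/N'$. On the other cells put $v'=\bar v$. By Lyapunov's theorem there is a function $\chi(t)=\pm1$ such that $\chi(v_1-v_2)$ has zero integral over every cell. Consider the two selections

$$v^\pm=\tfrac12v'+\tfrac12\big(\bar v\pm\tfrac12\chi(v_1-v_2)\big).$$

For either of them, $z$ lies on $[0,\zeta]$ at the ends of the cells and $z(t'')=\zeta$. This gives the first two assertions. Since $|v^+-v^-|=p/2$, one of the two selections also satisfies the third. Q.E.D.

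**THEOREM 1.** Assume A1, and let $C(x(t),t)$ be $\gamma$-rotund along every relaxed trajectory. Then the system has the bang-bang property under any phase constraints satisfying A2.

*Proof.* We verify the hypothesis of Lemma 1. Let $x$ satisfy (3) and (5), and put $p=|v_1-v_2|$. Let $M$ and $L$ be a bound and a Lipschitz constant for $C$ on a ball containing the unit neighborhood of $x$.

Take a density point $t_*\in(0,1)$ of the set $\{p>0\}$. By A2 there is a unit vector $e$ with $\Phi'_{ix}e<0$ for all constraints active at $(x(t_*),t_*)$. By continuity there are $\delta\in(0,1)$, $\sigma_*>0$, and an interval $\Delta$ around $t_*$ such that

$$\Phi(x(t)+z,t)\le0\quad\text{if}\quad t\in\Delta,\ \ |z-\sigma e|\le\delta\sigma,\ \ 0\le\sigma\le\sigma_*.\tag{6}$$

We construct a trajectory that leaves $x$ inside this cone, oscillates, and returns exactly to $x$.

Put $\lambda=2^{1/(1-\gamma)}$ and $\delta_1=\delta/(3\lambda)$. Choose Lebesgue points $a<b$ of $p$ in $\Delta$, with $p(a)>0$ and $p(b)>0$, so close together that

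$$2\lambda^2(e^{L(b-a)}-1)\le\delta_1.\tag{7}$$

For $k\ge0$ put $t_{-k}=a+2^{-k}h$ and $t_{k+1}=b-2^{-k}h$. Let $J_k=[t_k,t_{k+1}]$, $k\in Z$. If $h>0$ is fixed sufficiently small, there exists $\kappa>0$ such that

$$|J_k|\ge2^{-|k|}h,\qquad \int_{J_k}p\,dt\ge2\kappa|J_k|\qquad\text{for all }k.$$

Finally, let $\sigma_k=\eta\lambda^{-|k|}$, where $\eta>0$ is a small parameter. Then

$$\sigma_k^{1-\gamma}\le\eta^{1-\gamma}|J_k|/h.\tag{8}$$

Suppose that a point $y(t_k)=x(t_k)+z_k$ is given, with

$$|z_k-\sigma_ke|\le\delta_1\sigma_k.\tag{9}$$

Apply Lemma 2 on $J_k$ to $C(x(t),t)$, with $\zeta=\sigma_{k+1}e-z_k$ and $\rho=\delta_1\sigma_k/(2M)$. Since $|\zeta|\le2\lambda\sigma_k$, inequality (8) shows that its hypotheses hold for all $k$ at once when $\eta$ is small.

The resulting arc $\tilde y=x+z_k+z$ ends at $x(t_{k+1})+\sigma_{k+1}e$. The difference $\tilde y-x$ stays within $2\delta_1\sigma_k$ of the segment $[\sigma_ke,\sigma_{k+1}e]$. Since $\dot{\tilde y}\in C(x(t),t)$, the distance from $\dot{\tilde y}$ to $C(\tilde y,t)$ is at most $2L\lambda\sigma_k$. Filippov's estimate [6] and (7) give a relaxed trajectory $y$ on $J_k$, with the prescribed initial point, for which

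$$\int_{J_k}|\dot y-\dot{\tilde y}|\,dt\le2\lambda\sigma_k(e^{L|J_k|}-1)\le\delta_1\sigma_k/\lambda\le\delta_1\sigma_{k+1}.\tag{10}$$

Thus (9) holds with $k+1$ in place of $k$. Moreover, at every $t\in J_k$,

$$|y(t)-x(t)-\sigma e|\le3\delta_1\sigma_k\le\delta\sigma\quad\text{for some }\sigma\text{ between }\sigma_k\text{ and }\sigma_{k+1}.\tag{11}$$

Start this construction at $t_{-m}$ with $z_{-m}=\sigma_{-m}e$, continue it to $t_0$, and let $m\to\infty$. A subsequence converges to a relaxed trajectory on $(a,t_0]$ that satisfies (11), and also (9) for $k=0$. Continue this trajectory through $J_0,J_1,\dots$. By (11), $y-x$ tends to zero at $a$ and at $b$. Put $y=x$ outside $(a,b)$.

For $\eta\le\sigma_*$, the trajectory $y$ satisfies (3) by (6). It has the end points of $x$, and $\|y-x\|_C\le2\eta$. By Lemma 2 and (10),

$$\|\dot y-\dot x\|_1\ge\frac14\int_{J_0}p\,dt-\eta .$$

The interval $J_0$ does not depend on $\eta$. Letting $\eta\to0$, we obtain the sequence required in Lemma 1. Q.E.D.

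## 3. LEMMA ON SECOND DIFFERENCES

We write covectors as rows. Let $h(q)$ be a convex function of a covector, with Lipschitz constant $M$, and let $h^*$ be its conjugate. For $\delta>0$ put

$$D_\delta h(q)=\frac1\delta\sum_{i=1}^n\big[h(q+\delta e_i)+h(q-\delta e_i)-2h(q)\big],\qquad d(q,v)=h(q)+h^*(v)-qv .$$

Then $d\ge0$ and $0\le D_\delta h\le2nM$. If the values of $h$ in the first formula are changed by at most $\eta$, then $D_\delta h$ changes by at most $4n\eta/\delta$.

Let $\Xi$ be a random matrix with independent entries, uniformly distributed on $[-1,1]$. Let $Q\subset\mathbb M$ be the cube of its values.

**LEMMA 3.** a) For all $q,v_1,v_2$,

$$|v_1-v_2|\le D_\delta h(q)+\frac n\delta\big[d(q,v_1)+d(q,v_2)\big].$$

b) If $|\psi|=1$ and $\rho>0$, then $\mathbf E\,D_\delta h(q+\rho\psi\Xi)\le n^2M\delta/\rho$.

c) For every $\varepsilon>0$ there is a smooth, even, 1-periodic curve $\Gamma_\varepsilon$ in $Q$ such that, for all such $h,q,\rho,\psi$,

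$$\int_0^1D_{\varepsilon\rho}h\big(q+\rho\psi\Gamma_\varepsilon(t)\big)\,dt\le5n^2M\varepsilon .$$

*Proof.* a) Fenchel's inequality gives $h(q\pm\delta e_i)\ge h(q)-d(q,v)\pm\delta v^i$. Use one sign for $v_1$ and the other for $v_2$, and add. This bounds $|v_1^i-v_2^i|$, and it remains to sum over $i$.

b) For a convex $M$-Lipschitz function of one variable, the integral over the line of its second difference with step $\delta$ is at most $2M\delta^2$. The components of $\rho\psi\Xi$ are independent. Their densities do not exceed $\sqrt n/(2\rho)$, because some $|\psi_i|\ge1/\sqrt n$. Hence each of the $n$ second differences has expectation at most $\sqrt nM\delta^2/\rho$.

c) Divide $Q$ into small equal cubes. During the time $[0,1/2]$, let the curve rest for equal times at their centers and pass quickly from one center to the next. Extend it evenly and periodically. In this way we can arrange that

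$$\int_0^1\phi(\Gamma_\varepsilon(t))\,dt\le\mathbf E\phi(\Xi)+\varepsilon^2\,\mathrm{Lip}\,\phi$$

for all Lipschitz $\phi$. The function $\phi(\Xi)=D_{\varepsilon\rho}h(q+\rho\psi\Xi)$ has Lipschitz constant at most $4nM/\varepsilon$, so b) completes the proof. Q.E.D.

Denote by $h_{x,t}$ the support function of $F(x,t)$.

**LEMMA 4.** Assume A1, and let $x$ be a continuous arc. Suppose that there are numbers $\delta(r)>0$ such that, as $r\to0$,

$$\frac{r^\gamma}{\delta(r)}\to0,\qquad \sup_{|I|=r,\ |\psi|=1}\ \frac1r\int_ID_{\delta(r)}h_{x(t),t}(\psi B(t))\,dt\to0.\tag{12}$$

Then $C(x(t),t)$ is $\gamma$-rotund.

*Proof.* Any two selections have the form $Bv_1$, $Bv_2$, where $v_1,v_2$ are selections of $\mathrm{co}\,F(x(t),t)$. If $\int_I|Bv_1-Bv_2|\,dt\ge\kappa r$, then $\int_I|v_1-v_2|\,dt\ge2\kappa'r$, where $2\kappa'=\kappa/(1+\|B\|_\infty)$.

The conjugate of $h_{x,t}$ vanishes on $\mathrm{co}\,F(x,t)$. Hence Lemma 3a and (12) give, for small $r$ and all unit $\psi$,

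$$\int_I\Big[h_{x(t),t}(\psi B)-\psi B\,\frac{v_1+v_2}2\Big]dt\ge\frac{\delta(r)}{2n}\kappa'r\ge r^{1+\gamma}.$$

The integral of the first term is the value at $\psi$ of the support function of the convex compact set $\int_IC\,dt$. Q.E.D.

## 4. BANG-BANG PRINCIPLE WITH PHASE AND MIXED CONSTRAINTS

**THEOREM 2.** Let $0<\theta<1$ and $\varepsilon>0$.

a) There is a probability measure $\mathbf P$, with compact support in the $\varepsilon$-ball of $C^\theta(T,\mathbb M)$, with the following property. Let $F$ satisfy A1, and let $B_0$ be bounded and measurable. Then, for $\mathbf P$-almost every $\tilde B$, the system with $B=B_0+\tilde B$ has the bang-bang property under all phase constraints satisfying A2.

b) There is one matrix function $B$, with $\|B-\mathrm{Id}\|_{C^\theta}<\varepsilon$, for which the same conclusion holds for every $F$ that satisfies A1 and is Lipschitz in $(x,t)$ on bounded sets.

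*Proof.* Fix $\theta<\beta<\gamma<1$ and a small $a>0$. By Theorem 1 and Lemma 4, it suffices to establish (12) along every Lipschitz arc.

a) Let $\Xi_{kj}$ be independent copies of $\Xi$, let $\chi(t)=\max\{0,\min\{t,1-t\}\}$, and put

$$\tilde B(t)=a\sum_{k\ge1}2^{-\beta k}\sum_{j=0}^{2^k-1}\chi(2^kt-j)\,\Xi_{kj}.$$

The $k$-th term has $C^\theta$-norm $O(a2^{-(\beta-\theta)k})$, uniformly in the coefficients. For small $a$, the law $\mathbf P$ of $\tilde B$ therefore has compact support in the $\varepsilon$-ball.

Put $\delta_k=2^{-\beta k}/k$. Fix an integer $R$, and let $M$ bound $F$ for $|x|\le R$. For such an $x$ and a unit $\psi$, let $Z_j$ be the mean of $D_{\delta_k}h_{x,t}(\psi B(t))$ over the $j$-th dyadic interval of length $2^{-k}$. Condition on all coefficients of the levels other than $k$. Then the $Z_j$ are independent and take values in $[0,2nM]$. By Lemma 3b, their expectations do not exceed

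$$\eta_k=\int_0^1\min\Big\{2nM,\ \frac{n^2M}{ak\chi(t)}\Big\}dt,$$

and $\eta_k\to0$.

Call a union of $k^2$ consecutive dyadic intervals of this length a window. By Hoeffding's inequality, the mean of the $Z_j$ over a given window exceeds $\eta_k+k^{-1/4}$ with probability at most $\exp(-k^{3/2}/(2n^2M^2))$.

Let $x$ and $\psi$ range over $2^{-k}$-nets of the ball and of the unit sphere. There are $O(2^{(2n+1)k})$ choices of $x$, $\psi$, and the window. By the Borel–Cantelli lemma, almost surely all these means are at most $\eta_k+k^{-1/4}$ for all large $k$. Almost surely, this is true for every integer $R$.

Fix such a $B$, and let $x(t)$ be any Lipschitz arc. For small $r$ choose $k$ with $k^22^{-k}\le r<2k^22^{-k}$, and put $\delta(r)=\delta_k$. Then $r^\gamma/\delta(r)\to0$. An interval $I$ of length $r$ is covered by three windows, each of length at most $r$. Replacing $x(t)$ and $\psi$ on $I$ by fixed nearby points of the nets changes the integrand in (12) by $O(r/\delta_k)$, which tends to zero. This proves (12).

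b) Choose $\varepsilon_k\to0$ so slowly that $\varepsilon_k\ge1/k$ and the Lipschitz constant of $\Gamma_{\varepsilon_k}$ is $O(k)$. Put $\tau_k=2^{-k^2}$, $\rho_k=a\tau_k^\beta$, and

$$B(t)=\mathrm{Id}+\sum_{k\ge1}\rho_k\Gamma_{\varepsilon_k}(t/\tau_k).$$

The $k$-th term has $C^\theta$-norm $O(ak\tau_k^{\beta-\theta})$, so $\|B-\mathrm{Id}\|_{C^\theta}<\varepsilon$ for small $a$. For $\tau_k\le r<\tau_{k-1}$ put $\delta(r)=\varepsilon_k\rho_k$. Since $\gamma>\beta$, we have $r^\gamma/\delta(r)\to0$.

Consider an interval of length $\tau_k$. On it, the sum of the terms preceding the $k$-th varies by $O(k^2(\tau_k/\tau_{k-1})^{1-\beta}\rho_k)$. The sum of the subsequent terms is $O(\rho_{k+1})$, and $F(x(t),t)$ varies by $O(\tau_k)$. All three quantities are $o(\varepsilon_k\rho_k)$. By Lemma 3c, the mean of the integrand in (12) over such an interval tends to zero uniformly. Since $I$ is covered by at most $2r/\tau_k$ such intervals, (12) follows. Q.E.D.

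The null set in a) does not depend on $\Phi$, $K$, or $\varphi$. Thus one perturbation gives conclusions (i)-(iii) of Sec. 1 for all these data together.

**Remark.** The condition on windows defines a Borel set of matrices $B$ and does not involve $B_0$. For each $F$, the good matrices therefore form a prevalent subset of $C^\theta(T,\mathbb M)$ in the sense of [23]. Assumption A2 cannot simply be dropped, since the constraint $|x-x^0(t)|^2\le0$ isolates any prescribed sliding mode $x^0$.

## 5. COVERING PROCESSES. LEMMA ON REARRANGEMENTS

In Secs. 5-7 there are no phase or mixed constraints. Let $W$ be a compact metric space. Let $\mathcal F$ be the Fréchet space of the functions $f(x,w,t)$ that are continuous together with $f_x$ and $f_t$. Convergence in $\mathcal F$ means uniform convergence of $f,f_x,f_t$ on compact sets.

A *generalized control* $\nu$ is a measurable family of probability measures $\nu_t$ on $W$. For a function $\phi$ of $w$, we write $\phi(\nu_t)=\int\phi\,d\nu_t$. A *process* is a pair $(x,\nu)$ with $\dot x=f(x,\nu_t,t)$. The trajectories of processes are exactly the relaxed trajectories.

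The generalized controls form a compact space in the weak-* topology. We metrize it by

$$\sum_j2^{-j}\Big|\int_T\big(\phi_j(\nu_t,t)-\phi_j(\nu'_t,t)\big)dt\Big|,$$

where the $\phi_j$ are dense in the unit ball of $C(W\times T)$. The triples $(f,x(0),\nu)$ for which the solution exists on $T$ form an open set, and the solution depends continuously on the triple [7, 8].

**Definition 4.** A process $(x,\nu)$ is *$\varepsilon$-covering* if there is a continuous family of generalized controls $\nu^\xi$, $\xi\in R^n$, $|\xi|\le1$, at distance less than $\varepsilon$ from $\nu$, whose trajectories $x^\xi$ issuing from $x(0)$ exist on $T$ and satisfy

$$(\xi,\ x^\xi(1)-x(1))>0\quad\text{for }|\xi|=1.\tag{13}$$

**LEMMA 5.** If $(x,\nu)$ is $\varepsilon$-covering, then so are all sufficiently close processes of all sufficiently close systems. Furthermore, every point near $x(1)$ is attained from $x(0)$ by a piecewise constant control at distance less than $\varepsilon$ from $\nu$.

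*Proof.* The conditions of Definition 4 are open, and the parameter set is compact. This gives the first assertion.

For the second, take a fine partition of unity $\omega_l$ on $W$, points $w_l\in\mathrm{supp}\,\omega_l$, and a fine partition of $T$. On each of its intervals $\Delta$, apply the controls $w_l$ in turn for the times $\int_\Delta\omega_l(\nu^\xi_t)\,dt$. The new family is continuous in $\xi$ and uniformly close to $\nu^\xi$. It satisfies (13) even when $x(1)$ is replaced by a nearby point $x'$. By Brouwer's theorem, $x^\xi(1)=x'$ for some $\xi$. Q.E.D.

We call $\tilde\nu$ a *rearrangement* of $\nu$ on an interval $I$ if $\tilde\nu=\nu$ outside $I$ and $\int_I\tilde\nu_t\,dt=\int_I\nu_t\,dt$. The rearrangements form a convex set.

Put $f'=(f_x,f_t)$ and $\hat f=(f,1)$. On $I=[t',t'+r]$, Taylor's formula gives

$$x(t'+r)=x(t')+\int_If(\nu_t)\,dt+\iint_{s<t}f'(\nu_t)\hat f(\nu_s)\,ds\,dt+o(r^2).\tag{14}$$

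Here $f,f',\hat f$ are frozen at $(x(t'),t')$. The remainder is uniform in $\nu$, in $t'$, and in bounded $x(t')$. A rearrangement does not change the first integral.

The next lemma says that, once a small periodic term is added, a control that slides appreciably can always be rearranged so as to increase the second-order term.

**LEMMA 6** (on rearrangements). Let $M\ge1$ and $\kappa>0$. Define $\varepsilon$ by $5n^2M\varepsilon=\kappa$, and let $\Gamma=\Gamma_\varepsilon$. For every $a>0$ there exist an integer $R$ and a number $c>0$ with the following property.

Let $P,X\colon W\to R^{n+1}$ and $v\colon W\to R^n$ be continuous and bounded by $M$, with $P$ written as a row, and let $|\psi|=1$. For generalized controls on $[0,R]$ put

$$\Lambda(\nu)=\iint_{s<t}P(\nu_t)X(\nu_s)\,ds\,dt+a\int_0^R\psi\Gamma(t)v(\nu_t)\,dt .$$

Suppose that the mean over $[0,R]$ of

$$p(t)=\iint|v(w)-v(w')|\,d\nu_t(w)\,d\nu_t(w')$$

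is at least $4\kappa$. Then some rearrangement $\tilde\nu$ satisfies $\Lambda(\tilde\nu)\ge\Lambda(\nu)+c$.

*Proof.* For pairs $Z=(P,X)$ and $Z'=(P',X')$ put $\Omega(Z,Z')=\frac12(P'X-PX')$. Write $Z(t)=(P(\nu_t),X(\nu_t))$, and for an interval $J$ define

$$S_J(\nu)=\iint_{s<t,\ s,t\in J}\Omega(Z(s),Z(t))\,ds\,dt .$$

The integrand is bounded by $M^2$. The integral of $P(\nu_t)X(\nu_s)$ over the same triangle equals $S_J+\frac12\int_JP\,dt\int_JX\,dt$. Consequently, a rearrangement on $J$ changes the first term of $\Lambda$ by exactly the increment of $S_J$.

We fix the constants first. Put $\delta=\varepsilon a$ and $b=\delta\kappa/(4n)$. Divide the set $\{|P|\le M,\ |X|\le M\}$ into Borel sets $Q_1,\dots,Q_m$ so small that $\Omega$ oscillates by at most $b/2$ on each $Q_i\times Q_j$. Put

$$\mu=\frac{b}{2M^2m^2},\qquad \eta=\frac{b\mu^2}4,\qquad R=N^N,$$

where $N$ is sufficiently large in terms of $n,M,\kappa,a$.

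*Step 1. There is an interval $J$ with integer ends such that*

$$|J|\ge N,\qquad \int_Jp\,dt\ge2\kappa|J|,\qquad |S_J(\nu)|\le\eta|J|^2.\tag{15}$$

Let $Z_j$, $j=0,\dots,N$, be obtained by averaging $Z$ over consecutive intervals of length $N^j$. The differences $Z_{j-1}-Z_j$ are orthogonal in $L_2$. Hence for some $j\ge1$ the mean of $|Z_{j-1}-Z_j|$ is at most $2M/\sqrt N$.

Let $J$ be one of the intervals of length $N^j$. Replacing $Z$ by $Z_{j-1}$ affects $S_J$ only through the $N$ diagonal squares, so it changes $S_J$ by at most $M^2|J|^2/N$. Replacing $Z_{j-1}$ by the constant $Z_j$ changes it by $O(M|J|\int_J|Z_{j-1}-Z_j|\,dt)$ and makes it zero. The average of $|S_J|/|J|^2$ over these intervals is therefore $O(M^2/\sqrt N)$.

Since $p\le2M$, the second condition in (15) holds for at least a fraction $\kappa/M$ of the intervals. For large $N$, one of them also satisfies the third.

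*Step 2. Rearrangement within periods.* Let $\Delta\subset J$ be a unit interval with integer ends. Put $q(t)=a\psi\Gamma(t)$ and $\bar\nu=\int_\Delta\nu_t\,dt$. Maximize the integral of $qv$ over all couplings of the distribution of $q(t)$, $t\in\Delta$, with the distribution of $v$ under $\bar\nu$. By Kantorovich duality [26, Ch. 2], the maximum is attained and equals

$$\int_\Delta h(q(t))\,dt+\int h^*(v)\,d\bar\nu$$

for some convex function $h$. Since $|v|\le M$, we can take $h$ to be $M$-Lipschitz.

Disintegrate an optimal coupling with respect to $q$, and disintegrate $\bar\nu$ with respect to $v$. Composing the two kernels gives a rearrangement $\tilde\nu$ on $\Delta$ that attains this maximum and depends on $t$ only through $q(t)$. It is symmetric about the midpoint of $\Delta$, and so $S_\Delta(\tilde\nu)=0$. By parts a) and c) of Lemma 3, it increases the second term of $\Lambda$ by

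$$\int_\Delta\int d(q(t),v(w))\,d\nu_t(w)\,dt\ \ge\ \frac\delta{2n}\Big(\int_\Delta p\,dt-\kappa\Big).$$

Doing this on all $\Delta\subset J$ increases $\Lambda$ by at least $2b|J|-\sum_\Delta S_\Delta(\nu)$. If $\sum_\Delta S_\Delta(\nu)\le b|J|$, the gain is at least $b$.

*Step 3. Rearrangement on the whole of $J$.* Suppose now that $\sum_\Delta S_\Delta(\nu)>b|J|$. Let $\Pi$ be the set of pairs $s<t$ that lie in a common $\Delta$ and satisfy $\Omega(Z(s),Z(t))\ge b$. All pairs $s<t$ in a common $\Delta$ fill an area $|J|/2$. Hence the area of $\Pi$ is at least $b|J|/(2M^2)$.

For some $i,j$, the part of $\Pi$ on which $Z(s)\in Q_i$ and $Z(t)\in Q_j$ has area at least $\mu|J|$. The sections of $\Pi$ have length at most 1. Therefore both sets

$$E_1=\{s\in J\mid Z(s)\in Q_i\},\qquad E_2=\{t\in J\mid Z(t)\in Q_j\}$$

have measure at least $\mu|J|$. We have $\Omega(Z(s),Z(t))\ge b/2$ on *all* of $E_1\times E_2$. In particular, the two sets are disjoint. Let $E_0$ be the rest of $J$.

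Apply successively the mean values of $\nu_t$ over $E_0,E_1,E_2,E_0$, for the times $|E_0|/2,\ |E_1|,\ |E_2|,\ |E_0|/2$. This is a rearrangement on $J$. The terms involving $E_0$ cancel by skew symmetry, so

$$S_J(\tilde\nu)=\int_{E_1}\int_{E_2}\Omega(Z(s),Z(t))\,dt\,ds\ge\tfrac12b\mu^2|J|^2=2\eta|J|^2.$$

By (15), the first term of $\Lambda$ gains at least $\eta|J|^2$. The second loses at most $2anM|J|$. Since $|J|\ge N$, the total gain exceeds $b$ when $N$ is large. Thus $c=b$ serves in both cases. Q.E.D.

## 6. BANG-BANG PRINCIPLE FOR GENERIC SYSTEMS OF CLASS $C^1$

**THEOREM 3.** For every compact metric space $W$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ with the following properties.

a) For *every* $f\in\mathcal F$, the matrices $B$ with $Bf\in\mathcal G$ form a dense $G_\delta$ subset of $C^1(T,\mathbb M)$.

b) Every system $\dot x=f(x,w,t)$, $w\in W$, with $f\in\mathcal G$ has the bang-bang property.

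c) If $f\in\mathcal G$ and a relaxed trajectory $x$ is not bang-bang, then for every $\varepsilon>0$ a whole neighborhood of $x(1)$ is attained from $x(0)$ by trajectories that have piecewise constant controls and stay within $\varepsilon$ of $x$. In particular, only bang-bang trajectories reach the boundary of an attainable set.

*Proof.* For a process of the system $f$, define its total variance

$$V(f,x,\nu)=\int_T\Big(\int|f(x(t),w,t)|^2d\nu_t(w)-|\dot x(t)|^2\Big)dt .$$

The first term is continuous in $(f,x,\nu)$. The derivatives of converging trajectories converge weakly in $L_2$. Hence $V$ is upper semicontinuous. This fact plays the role of the lemma on almost extreme points in [1].

Let $\mathcal O_k$ be the set of systems for which every process with $\|x\|_C\le k$ and $V\ge1/k$ is $(1/k)$-covering. Put $\mathcal G=\bigcap_k\mathcal O_k$.

*The sets $\mathcal O_k$ are open.* Let $f_j\to f$ with $f_j\notin\mathcal O_k$. The corresponding noncovering processes have a subsequence converging to a process of $f$ with $\|x\|_C\le k$ and $V\ge1/k$. By Lemma 5, the limit is not $(1/k)$-covering. Hence $f\notin\mathcal O_k$.

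*Density.* Fix $f\in\mathcal F$, $B_0\in C^1$, and $k$, and put $f^0=B_0f$. We find $B$ arbitrarily close to $B_0$ with $Bf\in\mathcal O_k$.

Let $M\ge1+\|B_0\|_C$ bound $f$, $(f^0)'$, and $\hat f^0$ for $|x|\le k$. Put $\kappa=1/(6kM^3)$. These numbers determine the curve $\Gamma$ of Lemma 6. Now choose $a>0$ as small as desired, and take the corresponding $R$ and $c$. For a large integer $l$ put

$$\tau=\frac1{Rl},\qquad B(t)=B_0(t)+a\tau\Gamma(t/\tau).$$

Then $\|B-B_0\|_{C^1}=O(a)$ uniformly in $l$. We show that $Bf\in\mathcal O_k$ for large $l$.

Let $(x,\nu)$ be a process of $Bf$ with $\|x\|_C\le k$ and $V\ge1/k$. All the estimates below are uniform over such processes. Put

$$p(t)=\iint|f(x(t),w,t)-f(x(t),w',t)|\,d\nu_t(w)\,d\nu_t(w').$$

Since $V\le M^3\int_Tp\,dt$, we have $\int_Tp\,dt\ge6\kappa$. Divide $T$ into $l$ equal cells. On at least $\kappa l/(2M)$ of them, the mean of $p$ is at least $5\kappa$. For large $l$, this mean remains at least $4\kappa$ when the arguments $(x,t)$ of $f$ are frozen at the left end of the cell. Select $m$ such cells, where $m$ will be fixed independently of $l$.

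Rescale the $j$-th selected cell to $[0,R]$ and, with frozen coefficients, put

$$\Lambda_j(\nu)=\iint_{s<t}(f^0)'(\nu_t)\,\hat f^0(\nu_s)\,ds\,dt+a\int_0^R\Gamma(t)f(\nu_t)\,dt\ \in R^n .$$

The additional term $a\tau\Gamma f$ of the equation is $O(\tau)$. Freezing $f$ in it therefore causes an error $O(\tau^3)$ over a cell. As in (14), a rearrangement $\tilde\nu$ on the cell moves the state at its right end by $\tau^2(\Lambda_j(\tilde\nu)-\Lambda_j(\nu))+o(\tau^2)$.

Let $Y_j$ be the transition matrix of the equation linearized along $(x,\nu)$, from the end of this cell to $t=1$. The matrices $Y_j^{\pm1}$ are uniformly bounded, and the modulus of continuity of $Bf_x$ in $x$ is uniform in $l$. Hence rearrangements $\tilde\nu^1,\dots,\tilde\nu^m$ on the selected cells move the end point by

$$\tau^2\sum_{j=1}^me_j(\tilde\nu^j)+o(\tau^2),\qquad e_j(\tilde\nu)=Y_j\big(\Lambda_j(\tilde\nu)-\Lambda_j(\nu)\big).\tag{16}$$

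We have $|e_j|\le c_1$ for all rearrangements. For a unit vector $\xi$, apply Lemma 6 with

$$\psi=\xi^\top Y_j/|\xi^\top Y_j|,\qquad P=\psi(f^0)',\qquad X=\hat f^0,\qquad v=f.$$

It gives a rearrangement with $(\xi,e_j)\ge2c_0$. The positive constants $c_0,c_1$ do not depend on $l$, $m$, or the process. The same rearrangement satisfies $(\xi',e_j)\ge c_0$ whenever $|\xi'-\xi|\le c_0/c_1$.

These choices must now be made continuous in $\xi$. Since $e_j$ is not linear, interpolation may destroy the gain. We therefore interpolate at different places for different $j$.

Fix $m$ with $(m-n)c_0>nc_1$, and put $\mu=c_0/(2c_1\sqrt n)$. Let the $j$-th grid consist of the hyperplanes $\xi_i\in\mu(Z+j/m)$, $i=1,\dots,n$. Enlarge each of its cubes by $\mu/(3m)$ on every side. For each enlarged cube that meets the unit sphere, choose a rearrangement on the $j$-th cell with $(\xi,e_j)\ge c_0$ for all unit $\xi$ in that cube. Combine these rearrangements by a partition of unity on the sphere subordinate to the enlarged cubes. Doing so for every $j$ defines a continuous family $\nu^\xi$, $|\xi|=1$. Extend it to the ball by

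$$\nu^\xi=|\xi|\,\nu^{\xi/|\xi|}+(1-|\xi|)\,\nu .$$

Each coordinate of a unit vector $\xi$ is within $\mu/(3m)$ of a hyperplane of at most one grid. Hence, for all but at most $n$ values of $j$, the vector $\xi$ lies in exactly one enlarged cube, and there is no interpolation on the $j$-th cell. By (16),

$$(\xi,\ x^\xi(1)-x(1))\ge\tau^2\big((m-n)c_0-nc_1\big)+o(\tau^2)>0$$

for large $l$. Finally, $\nu^\xi$ differs from $\nu$ on a set of measure at most $m/l$. Thus the process is $(1/k)$-covering, and $Bf\in\mathcal O_k$.

Baire's theorem now gives a). Taking $B$ close to $\mathrm{Id}$ shows that $\mathcal G$ is dense in $\mathcal F$.

*Proof of* b) *and* c). Let $f\in\mathcal G$, and let $x$ be a relaxed trajectory that is not bang-bang. Represent the selections $v_1,v_2$ in (5) by generalized controls, and let $\nu$ be their half-sum. Then $V(f,x,\nu)>0$, so $(x,\nu)$ is $(1/k)$-covering for all large $k$. Lemma 5 gives c).

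It also gives ordinary trajectories $y_k\to x$ with the end points of $x$, whose controls converge to $\nu$. For these,

$$\|\dot y_k\|_2^2\to\|\dot x\|_2^2+V(f,x,\nu).$$

The derivatives are uniformly bounded, so they do not converge to $\dot x$ in $L_1$. Lemma 1 gives b). Q.E.D.

**COROLLARY.** If $f\in\mathcal G$, then conclusions (i)-(iii) of Sec. 1 hold for all endpoint data (4) in the problem without phase constraints.

Multiplication by $B(t)$ preserves linearity in the control and any degree of smoothness in $x$ and $w$. By a), systems with the bang-bang property are therefore also generic in the corresponding subclasses of $\mathcal F$.

## 7. AUTONOMOUS SYSTEMS

Explicit dependence on time is not essential to the phenomenon. Consider the system

$$\dot x=f_0(x)+\sum_{l=1}^mu_lf_l(x),\qquad u\in U,\tag{17}$$

where $U$ is a compact convex polyhedron with vertices $w_1,\dots,w_N$. For $0\le\theta<1$, let $\mathcal X^\theta$ be the closure of the smooth tuples $(f_0,\dots,f_m)$ in $C^{1,\theta}_{\rm loc}$. In particular, $\mathcal X^0$ consists of all $C^1$ tuples.

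Denote by $X_i$ the right-hand side of (17) for $u=w_i$, and put $[X_i,X_j]=X_j'X_i-X_i'X_j$.

**LEMMA 7.** The following holds for a residual set of tuples in $\mathcal X^\theta$. For all $i\ne j$ and all Lipschitz arcs $x(t)$, $\psi(t)$, we have $\psi[X_i,X_j](x)\ne0$ at almost every $t$ at which $\psi$, $\dot x$, and $X_i(x)$ are all nonzero.

*Proof.* We may take the arcs to be defined on $T$. Fix $i\ne j$, a nonzero rational covector $\ell$, a basis vector $e$, and an integer $k$. Let $\mathcal N$ be the set of tuples for which there exist arcs $x,\psi$, with norms and Lipschitz constants at most $k$, such that the compact set

$$E=\{t\mid \psi[X_i,X_j](x)=0,\ \ |\psi e|\,|\ell X_i(x)|\ge1/k\}$$

satisfies $\mathrm{mes}\,y(E)\ge1/k$, where $y(t)=\ell x(t)$.

By the area formula, $y(E)$ has positive measure whenever $\dot y\ne0$ on a subset of $E$ of positive measure. Thus any tuple that violates the lemma lies in one of these countably many sets $\mathcal N$.

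Each $\mathcal N$ is closed. Indeed, for a convergent sequence of tuples we may assume that the arcs converge uniformly. The corresponding sets $y(E)$ then eventually lie in any neighborhood of the set $y(E)$ of the limit.

It remains to approximate a smooth tuple by tuples outside $\mathcal N$. Take $\beta\in(\theta,1)$ and an affine function $\lambda(u)$ with $\lambda(w_i)=0$ and $\lambda(w_j)=1$. Add to (17) the term

$$\lambda(u)\,\omega^{-1-\beta}\sin(\omega\ell x)\,e .$$

It tends to zero in $C^{1,\theta}$ as $\omega\to\infty$, and it leaves $X_i$ unchanged.

Suppose that the perturbed tuple lies in $\mathcal N$. The function $\psi[X_i,X_j](x)$ is the sum of $\omega^{-\beta}\cos(\omega y)(\psi e)(\ell X_i(x))$ and a function whose Lipschitz constant is bounded independently of $\omega$. Its derivative vanishes a.e. on $E$. Hence $|\sin\omega y|\,|\dot y|\le\mathrm{const}\cdot\omega^{\beta-1}$ a.e. on $E$, and the area formula gives

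$$\int_{y(E)}|\sin\omega y|\,dy\le\mathrm{const}\cdot\omega^{\beta-1}.$$

But $y(E)$ lies in a fixed bounded interval and has measure at least $1/k$. The left-hand side is therefore bounded away from zero as $\omega\to\infty$, which is a contradiction for large $\omega$. Q.E.D.

**THEOREM 4.** Let $0\le\theta<1$. For a residual set of systems (17) in $\mathcal X^\theta$:

a) every time-optimal control takes its values a.e. at the vertices of $U$;

b) if one point can be steered to another in time $\tau$, then this can be done in time at most $\tau$ by a control with values at the vertices.

*Proof.* Take a tuple as in Lemma 7. The system is autonomous, so the instants at which $\dot x=0$ can be deleted from a trajectory by passing to the new time $\mathrm{mes}\{s\le t\mid\dot x(s)\ne0\}$. If these instants have positive measure, the duration decreases. It therefore suffices to prove the following: if $\dot x\ne0$ a.e. on $[0,\tau]$, and $u$ is not a vertex on a set of positive measure, then $x(\tau)$ is attained in a shorter time by a control with values at the vertices.

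Write $u=\sum_h\alpha_hw_h$ with measurable convex weights. This is a generalized control on the set of vertices. There are $i\ne j$ and a set $E\subset(0,\tau)$ of positive measure, consisting of Lebesgue points of $\alpha$, on which $\alpha_i\alpha_j>0$ and $X_i(x)\ne0$.

Let $Y(t)$ be the transition matrix of the linearized equation from $t$ to $\tau$. Lemma 7 with $\psi=qY$ shows that no covector $q\ne0$ annihilates all the vectors

$$b(t)=Y(t)[X_i,X_j](x(t)),\qquad t\in E.$$

Choose $t_1<\dots<t_n$ in $E$ such that $b(t_1),\dots,b(t_n)$ is a basis.

On $I=[t_l,t_l+r]$ put $a_h=\int_I\alpha_h\,dt$, and rearrange the control as follows. First apply each $w_h$ with $h\ne i,j$ for the time $a_h/2$. Then apply $w_i,w_j,w_i$ for the times

$$(1+\xi_l)a_i/2,\qquad a_j,\qquad (1-\xi_l)a_i/2,\qquad\text{where }|\xi_l|\le1 .$$

Finally, repeat the first part in reverse order.

For $\xi_l=0$ this control is symmetric, so the double integral in (14) equals $\frac12\sum_{g,h}a_ga_hX_h'X_g$. The original control gives the same value up to $o(r^2)$, because $t_l$ is a Lebesgue point. A nonzero $\xi_l$ adds $\frac12\xi_la_ia_j[X_i,X_j]$. Thus, uniformly in $\xi$,

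$$x^\xi(\tau)-x(\tau)=\frac{r^2}2\sum_{l=1}^n\xi_l\,\alpha_i(t_l)\alpha_j(t_l)\,b(t_l)+o(r^2).$$

After a linear change of the parameter $\xi$, inequality (13) holds at the final time $\tau$ for small $r$. It persists, with the same target $x(\tau)$, when the right-hand side of (17) is multiplied by a number $\lambda<1$ close to 1. As in Lemma 5, the slower system attains $x(\tau)$ at time $\tau$ with a piecewise constant vertex control. The original system then attains it at time $\lambda\tau$. Q.E.D.

## 8. STABLE SLIDING MODES AT HIGHER SMOOTHNESS

Let $x=(y,z)\in R^2$ and $W=\{-1,1\}$. Closeness of systems will mean closeness of the right-hand sides, as functions of $(x,t)$, on a sufficiently large fixed ball in $x$.

**THEOREM 5.** a) Every system sufficiently close in the Lipschitz norm to $\dot y=w$, $\dot z=y$ has a pair of end points that can be joined under the constraint $y\ge0$ by a relaxed trajectory, but not by an ordinary one.

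b) The same is true, without a phase constraint, for every system sufficiently close in $C^2$ to $\dot y=w$, $\dot z=y^2$.

c) Both conclusions of Theorem 4 fail on a nonempty $C^2$-open set of systems (17) with $n=3$ and $U=[-1,1]$.

*Proof.* In cases a) and b), eliminating the relaxed control gives

$$\dot z=P(x,t)+Q(x,t)\dot y .$$

Here $\dot y$ ranges over an interval close to $[-1,1]$, whose ends correspond to ordinary trajectories.

a) The functions $P-y$ and $Q$ are small in the Lipschitz norm. Take the relaxed trajectory with $y^0=0$, $\dot z^0=P(0,z^0,t)$, $z^0(0)=0$, and put $Q^0(t)=Q(x^0(t),t)$. For any trajectory from the origin with $y\ge0$, let $\zeta=z-z^0-Q^0y$. Then

$$\dot\zeta=P(x,t)-P(x^0,t)+\big(Q(x,t)-Q^0\big)\dot y-\dot Q^0y\ \ge\ \tfrac12y-|\zeta| .$$

With $\rho(t)=\exp\int_0^t\mathrm{sign}\,\zeta\,ds$, this reads $\frac d{dt}(\rho\zeta)\ge\rho y/2$. If $x(1)=x^0(1)$, then $\zeta(0)=\zeta(1)=0$. Hence $y\equiv0$, and the trajectory is not ordinary.

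b) Now $P-y^2$ and $Q$ are small in $C^2$. Let $S(y,\zeta,t)$ solve $S_y=Q(y,S,t)$ with $S(0,\zeta,t)=\zeta$. The substitution $z=S(y,\zeta,t)$ gives

$$\dot\zeta=H(y,\zeta,t)=\frac{P-S_t}{S_\zeta},\qquad H_y=\frac{P_y+P_zQ-Q_t-Q_zP}{S_\zeta}.$$

Thus $H_y$ is $C^1$-close to $2y$. The function $H(\cdot,\zeta,t)$ has a unique minimum point $\sigma(\zeta,t)$, and $\sigma$ is small in $C^1$. The minimum value $H^0(\zeta,t)$ is Lipschitz.

Define $\dot\zeta^0=H^0(\zeta^0,t)$, $\zeta^0(0)=0$, and $y^0=\sigma(\zeta^0,t)$. Since $\dot y^0$ is small, this is a relaxed trajectory that is not ordinary. Any trajectory with the same initial point satisfies

$$\frac d{dt}(\zeta-\zeta^0)\ge\big(H(y,\zeta,t)-H^0(\zeta,t)\big)-\mathrm{const}\cdot|\zeta-\zeta^0| .$$

As in a), equality of the final points forces $H=H^0$ along the trajectory. Then $\zeta=\zeta^0$ and $y=y^0$.

c) Regard $t$ in example b) as a third phase coordinate with velocity 1. For a nearby autonomous system, this coordinate can again be used as time. The change of time preserves ordinary and relaxed trajectories and leads to a system covered by b). We obtain two points joined by exactly one trajectory of duration at most 2. This trajectory is time-optimal, and its control does not take values at the vertices. Q.E.D.

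Part a) shows that Theorem 2 is false for $\theta=1$, and also that phase constraints cannot be added to Theorem 3. Parts b) and c) show that Theorems 3 and 4 are false in $C^2$.

**Remark.** In [1], sliding variations are valued because they require no smoothness in $t$. Theorems 2 and 5 show that this smoothness also governs whether sliding modes are typically needed at all. Our results concern typical systems. They do not give an ordinary solution of a prescribed smooth problem, and they do not bound the number of switchings. We also do not know whether Theorem 3a, for smooth $f$ and an arbitrary compact $W$, remains true in the Hölder classes between $C^1$ and $C^2$.

## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364-377 (1993).
2. A. V. Dmitruk, "Approximation theorem for a nonlinear control system with sliding modes," Proc. Steklov Inst. Math., **256**, 92-104 (2007).
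3. J. P. LaSalle, "The time optimal control problem," in: Contributions to the Theory of Nonlinear Oscillations, Vol. 5, Princeton Univ. Press (1960), pp. 1-24.
4. L. W. Neustadt, "The existence of optimal controls in the absence of convexity conditions," J. Math. Anal. Appl., **7**, 110-117 (1963).
5. A. F. Filippov, "On certain questions in the theory of optimal control," SIAM J. Control, **1**, 76-84 (1962).
6. A. F. Filippov, "Classical solutions of differential equations with multi-valued right-hand side," SIAM J. Control, **5**, 609-621 (1967).
7. R. V. Gamkrelidze, Principles of Optimal Control Theory, Plenum, New York (1978).
8. J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York (1972).
9. M. Palladino and R. B. Vinter, "Minimizers that are not also relaxed minimizers," SIAM J. Control Optim., **52**, 2164-2179 (2014).
10. G. Fusco and M. Motta, "Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints," arXiv:2102.01467 (2021).
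11. N. Augier, M. Korda, and R. Rios-Zertuche, "Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control," arXiv:2503.13780 (2025).
12. A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," SIAM J. Control, **12**, 43-52 (1974).
13. H. J. Sussmann, "A bang-bang theorem with bounds on the number of switchings," SIAM J. Control Optim., **17**, 629-651 (1979).
14. A. Bressan and B. Piccoli, "A Baire category approach to the bang-bang property," J. Differential Equations, **116**, No. 2, 318-337 (1995).
15. A. D. Ioffe and A. J. Zaslavski, "Variational principles and well-posedness in optimization and calculus of variations," SIAM J. Control Optim., **38**, 566-581 (2000).
16. A. J. Zaslavski, "Generic existence of solutions of nonconvex optimal control problems," Abstr. Appl. Anal., No. 4, 375-421 (2005).
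17. A. Domínguez Corella and G. Wachsmuth, "Stability and genericity of bang-bang controls in affine problems," arXiv:2307.05418 (2023).
18. F. S. De Blasi and G. Pianigiani, "A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces," Funkcial. Ekvac., **25**, 153-162 (1982).
19. B. Kirchheim, Rigidity and Geometry of Microstructures, Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig (2003).
20. A. Bressan and V. Staicu, "Random extremal solutions of differential inclusions," NoDEA Nonlinear Differential Equations Appl., **23** (2016).
21. R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," Stochastic Process. Appl., **126**, 2323-2366 (2016).
22. B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," SIAM J. Control, **4**, 716-731 (1966).
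23. B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," Bull. Amer. Math. Soc., **27**, 217-238 (1992).
24. S. M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems," SIAM J. Numer. Anal., **13**, 497-513 (1976).
25. J.-P. Aubin and H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston (1990).
26. C. Villani, Topics in Optimal Transportation, Amer. Math. Soc., Providence (2003).
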